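\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{noitemsep,topsep=3pt}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Threshold Theorem\\ for Blockchain Participation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the blockchain participation games of Chaidos, Kiayias and Markakis. Users pay to join a protocol, a lottery makes some of them eligible, and rewards are issued only if at least $k$ eligible users contribute. For users who attach no inherent value to progress, the main structural theorem describes every non-trivial pure Nash equilibrium: the contributors number at least $k$, and they are exactly the users whose selection probability reaches some threshold. Identical users are therefore all in or all out.

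We prove this in a few lines, without any formula for the probability of progress. A newcomer earns as much as an identical incumbent, and her arrival makes that incumbent better off. For positive cost and reward, the proof covers every game outside an explicit family of exact ties, in which we show that the statement is false. For identical users with selection probability in $(0,1)$, the same argument gives the characterizations for games with retraction (again up to an exact tie) and with universal payments.
\end{abstract}

\section{Introduction}

A permissionless blockchain runs only if enough users find it worth their while to run it. Chaidos, Kiayias and Markakis \cite{CKM} model this decision by a game with two ingredients. One is a lottery, which decides who is \emph{eligible} to work in an epoch. The other is a \emph{threshold}: the system makes progress, and pays rewards, only when at least $k$ eligible users do the work.

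For users who care only about rewards and costs, they find that equilibria are rigid. Identical users all make the same choice \cite[Theorem 2.2]{CKM}. More generally, every contributor has a strictly larger selection probability than every abstainer \cite[Theorem 2.6]{CKM}. We call this the \emph{threshold theorem}. Its proof writes the equilibrium constraints as sums over subsets of contributors, then splits and reindexes an abstainer's sum until a contributor's sum appears inside it. The resulting identity also underlies their analysis of retraction and of universal payments.

\subsection{Contribution}

We address two questions.
\begin{quote}
\emph{Q1: Can the threshold theorem be proved without computing what the players earn?}
\smallskip

\emph{Q2: For exactly which thresholds and selection probabilities does it hold?}
\end{quote}

The computation in \cite{CKM} compares two different players, each facing a different set of contributors. We avoid it by letting the abstainer join first. If she has the same selection probability as some contributor, the two now earn the same by symmetry. It remains to compare that one contributor before and after the arrival. This is an inclusion of events, and a single draw of the lottery shows that it is strict. An abstainer with a larger selection probability only does better.

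Section~\ref{sec:basic} gives this proof and also answers Q2. For positive cost and reward, the theorem holds unless two players have selection probability exactly equal to the ratio of cost to reward, and $k-1$ further players are always eligible. The statements in \cite{CKM} do not exclude these games, but the threshold theorem fails in each of them.

Sections~\ref{sec:retraction} and~\ref{sec:universal} reuse the argument for the other games of \cite{CKM}, with identical users and a selection probability in $(0,1)$. There it also shows that one of the four equilibrium constraints, the one that keeps free riders from abstaining, is redundant. Table~\ref{tab:roadmap} is a roadmap. All proofs are self-contained. Like the theorems they reprove, they concern pure equilibria and inherent value $v=0$.

\begin{table}[htbp]
\centering
\begin{tabular}{|p{4.2cm}|p{5.3cm}|p{5.3cm}|}
\hline
Result & Argument in \cite{CKM} & Argument here \\ \hline
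Threshold theorem and its symmetric case (Theorems \ref{thm:sym}, \ref{thm:main}) & An identity between sums over subsets (Lemmas 2.3, 2.8, 2.9) & Symmetry and one draw of the lottery \\ \hline
Testing a threshold (Theorem \ref{thm:test}) & A second expansion over subsets (Lemma 2.10) & Symmetry and an affine function \\ \hline
Retraction and universal payments (Theorems \ref{thm:retraction}, \ref{thm:universal}) & The first identity, and a system of four constraints for each game & One argument for both games, with three constraints \\ \hline
\end{tabular}
\caption{The steps that are replaced. References to \cite{CKM} follow the numbering of its arXiv version.}
\label{tab:roadmap}
\end{table}

\subsection{Related work}

The models and the characterizations are due to Chaidos, Kiayias and Markakis \cite{CKM}, who also note that the basic game has strategic complements. Their proof and ours rest on the same phenomenon, namely that an extra contributor helps. Their identity measures this effect, whereas we need only its sign. We also keep their ratio of consecutive binomial terms, which appears in the last step of Theorem~\ref{thm:retraction}.

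The closest later work that we know is by Zhang \cite{Zhang}, who extends the threshold theorem to a model with two rewards and upfront commitment. That treatment sets up explicit payoff formulas and a recursion for tail probabilities, and reaches the theorem through three lemmas parallel to those of \cite{CKM}. (This comparison refers to its main text; we have not examined its appendix.) Zhang also observes that equal users can split when $k=1$, so that boundary phenomenon is not new.

Combining symmetry with complementarity is a classical idea. For symmetric equilibria of supermodular games, see Vives \cite{Vives} and Amir, Jakubczyk and Knauff \cite{AJK}. Anderson and Engers \cite{AE} determine the equilibria of symmetric participation games whose payoffs are assumed to be monotone in the number of participants. Our proof applies this idea to a single pair of players in an asymmetric game. Weighing a cost against the probability of being pivotal, as in Section~\ref{sec:retraction}, is the standard approach to threshold public goods; see Palfrey and Rosenthal \cite{PR}.

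\section{The basic participation game}
\label{sec:basic}

The game has a set $N$ of $n$ players and the following parameters.
\begin{itemize}
\item A cost $\alpha>0$ and a reward $r>0$.\footnote{A positive cost is implicit in \cite{CKM}. With $\alpha=0$ and $k\ge3$, a lone contributor would form an equilibrium.}
\item A threshold $k\in\{1,\dots,n\}$.
\item Selection probabilities $q_i\in[0,1]$. A lottery draws the set $E\subseteq N$ of \emph{eligible} players, including each $i$ independently with probability $q_i$.
\end{itemize}
Before the draw, each player either abstains, with utility $0$, or spends $\alpha$ to become a contributor. We identify a profile with its set $C$ of contributors. \emph{Progress} is made if $|E\cap C|\ge k$. A contributor is \emph{paid} $r$ if she is eligible and progress is made.

\subsection{Equilibrium constraints}

The utility of a contributor $i\in C$ is $u_i(C)=r\Pr[i\text{ is paid}]-\alpha$. Write $C+b$ for $C\cup\{b\}$. Then $C$ is a pure Nash equilibrium if and only if
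\begin{equation}\label{eq:nash}
u_a(C)\ge 0\quad\text{for all }a\in C,
\qquad
u_b(C+b)\le 0\quad\text{for all }b\notin C.
\end{equation}

\begin{definition}
The game is \emph{degenerate} if two players have selection probability exactly $\alpha/r$ and $k-1$ further players have selection probability $1$.
\end{definition}

In particular, a game with $k\ge2$ and all $q_i<1$ is never degenerate.

\subsection{Pure Nash equilibria in the symmetric case}

Suppose first that all $q_i$ equal $q$. Degeneracy then requires $qr=\alpha$, together with $k=1$ or $q=1$. Throughout, $B_m$ is a binomial random variable with parameters $m$ and $q$.

\begin{theorem}[Characterization; {\cite[Theorem 2.2]{CKM}}]\label{thm:sym}
In a non-degenerate symmetric game:
\begin{itemize}
\item The all-out profile $\emptyset$ is an equilibrium if and only if $k>1$ or $q\le\alpha/r$.
\item The all-in profile $N$ is an equilibrium if and only if $q\Pr[B_{n-1}\ge k-1]\ge\alpha/r$.
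\item There are no other pure equilibria.
\end{itemize}
\end{theorem}

\begin{proof}
The first two items restate \eqref{eq:nash} for $C=\emptyset$ and $C=N$. The third is the case of equal probabilities in Theorem~\ref{thm:main}, which we prove next.
\end{proof}

\subsection{Pure Nash equilibria for arbitrary selection probabilities}

\begin{theorem}[Threshold theorem; {\cite[Theorem 2.6]{CKM}}]\label{thm:main}
Let $C\neq\emptyset$ be an equilibrium of a non-degenerate game. Then $|C|\ge k$, and $C=\{i:q_i\ge t\}$ for $t=\min_{i\in C}q_i$.
\end{theorem}

\begin{proof}
Every contributor has a chance of being paid, since otherwise she just loses $\alpha$. Hence $|C|\ge k$, and $q_i>0$ for all $i\in C$.

Suppose that $a\in C$ and $b\notin C$ have $q_b\ge q_a$. We show that $u_b(C+b)>u_a(C)$, contradicting \eqref{eq:nash}. Lowering $q_b$ to $q_a$ does not affect $u_a(C)$, and it can only lower $u_b(C+b)$, because $b$'s chance of being paid is proportional to $q_b$. So it suffices to show, for $q_b=q_a$, that
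\begin{equation}\label{eq:twin}
u_b(C+b)\;=\;u_a(C+b)\;>\;u_a(C).
\end{equation}
The equality holds by symmetry. For the inequality, note that after $b$ joins, $a$ is still paid on every draw on which she was paid before. She is now also paid when the eligible members of $C+b$ are exactly $a$, $b$ and a fixed set $S$ of $k-2$ other contributors. If $k\ge2$ and all $q_i<1$, this has positive probability and we are done.

\emph{Boundary values.} If at most $k-2$ players of $C\setminus\{a\}$ have $q_i=1$, choose $S$ to contain them, and the same argument applies. Otherwise (as always when $k=1$), $a$ is paid whenever she is eligible, and $b$ would be too. Then \eqref{eq:nash}, with the original $q_b$, gives $q_b\le\alpha/r\le q_a$. So $q_a=q_b=\alpha/r$, and the game is degenerate.
\end{proof}

\begin{example}
Take $k=2$ and selection probabilities $(\frac12,\frac12,\frac14,\frac14)$, as in \cite[Example 1]{CKM}, and let $C=\{1,2,3\}$. If player $4$ joins, she earns what player $3$ then earns, and player $3$ has gained the draw $E=\{3,4\}$. So whatever $\alpha$ and $r$ are, either player $3$ wants to leave $C$ or player $4$ wants to join it.
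\end{example}

Theorem~\ref{thm:main} covers every game for which its conclusion is true.

\begin{fact}
Every degenerate game has an equilibrium in which two players with the same selection probability act differently.
\end{fact}

\begin{proof}
Let $q_a=q_b=\alpha/r$, and let $D$ consist of $k-1$ further players who are always eligible. Put $C=\{a\}\cup D\cup\{i:q_i>\alpha/r\}$, so that $b\notin C$. By contributing, a player $i\notin D$ earns $q_ir-\alpha$, which is at least $0$ for $i\in C$ and at most $0$ for $i\notin C$. A member of $D$ is paid whenever $a$ is eligible, so she earns at least $q_ar-\alpha=0$. Thus \eqref{eq:nash} holds.
\end{proof}

\begin{remark}\label{rem:correlated}
For identical players, the proof of \eqref{eq:twin} does not use independence. Let $k\ge2$, and let $E$ have any distribution that is invariant under permutations of $N$ and has $\Pr[|E|=k]>0$. Symmetry still gives the equality in \eqref{eq:twin}, and the draw $E=\{a,b\}\cup S$ still has positive probability. So $\emptyset$ and $N$ remain the only possible pure equilibria under these correlated lotteries.
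\end{remark}

Symmetry also tells us which thresholds occur.

\begin{theorem}[{\cite[Theorem 2.7]{CKM}}]\label{thm:test}
A non-empty set $C=\{i:q_i\ge t\}$ is an equilibrium if and only if \eqref{eq:nash} holds for one contributor of smallest selection probability and for one abstainer of largest selection probability, if there is any. If all $q_i>0$, then $N$ is an equilibrium for all sufficiently small $\alpha/r$.
\end{theorem}

\begin{proof}
Necessity is clear. For sufficiency, an abstainer $i$ who joins is paid with probability $q_i$ times a factor depending only on $C$, so the largest $q_i$ is the only one to check. Next let $a$ be the chosen contributor. Since $u_a(C)\ge0$, we have $q_a>0$. For another contributor $b$, regard $u_b(C)-u_a(C)$ as a function of $q_b$. It is affine by independence, at most $0$ at $q_b=0$, and equal to $0$ at $q_b=q_a$ by symmetry. Hence it is non-negative for $q_b\ge q_a$, and $u_b(C)\ge0$. The last claim holds because every player has a positive chance of being paid when $C=N$.
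\end{proof}

\section{Participation games with retraction}
\label{sec:retraction}

From now on, all players have the same selection probability $q\in(0,1)$. An eligible contributor bears an additional cost $\beta$ for doing the work, and there is a third strategy. A \emph{free rider} spends $\alpha$ and is paid like a contributor, but she never spends $\beta$ and never counts towards progress. We allow all $\alpha,\beta\ge0$ with $\alpha+\beta>0$.

\subsection{Equilibrium constraints}

Let $u(\lambda)$ be the utility of each of $\lambda\ge1$ contributors, and let $f(\lambda)$ be the probability that exactly $k-1$ of the other $\lambda-1$ are eligible:
\[
u(\lambda)=rq\Pr[B_{\lambda-1}\ge k-1]-\alpha-q\beta,
\qquad
f(\lambda)=\binom{\lambda-1}{k-1}q^{k-1}(1-q)^{\lambda-k}.
\]
Two observations account for all deviations.
\begin{itemize}
\item[(A)] If $u(\lambda)\ge0$, then $\lambda\ge k$, and any other player can earn $u(\lambda+1)\ge u(\lambda)$ by contributing. The inequality is strict for $k\ge2$. This is the argument for \eqref{eq:twin}, since $q\beta$ is a constant and free riders do not affect the others.
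\item[(B)] The choice between contributing and free riding matters only when the player is eligible. Contributing then costs $\beta$, and it gains $r$ precisely when exactly $k-1$ other contributors are eligible. So a contributor has no wish to free ride if and only if $\beta/r\le f(\lambda)$, and a free rider has no wish to contribute if and only if $f(\lambda+1)\le\beta/r$.
\end{itemize}

\subsection{Equilibrium analysis}

\begin{theorem}[cf.\ {\cite[Section 3.2]{CKM}}]\label{thm:retraction}
Consider a game with retraction, with $q\in(0,1)$ and $\alpha+\beta>0$.
\begin{itemize}
\item[(i)] No equilibrium has both a contributor and an abstainer, unless $k=1$ and $q(r-\beta)=\alpha$.
\item[(ii)] The all-in profile is an equilibrium if and only if $u(n)\ge0$ and $\beta/r\le f(n)$. For $1\le\lambda<n$, a profile with $\lambda$ contributors and $n-\lambda$ free riders is an equilibrium if and only if
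\begin{equation}\label{eq:retraction}
u(\lambda)\ge0
\qquad\text{and}\qquad
f(\lambda+1)\le\beta/r\le f(\lambda).
\end{equation}
\item[(iii)] Condition \eqref{eq:retraction} implies that free riders have non-negative utility and that $\lambda\ge(k-1)/q$. It holds for at most two values of $\lambda$, and if for two, they are consecutive.
\end{itemize}
\end{theorem}

\begin{proof}
In an equilibrium with $\lambda\ge1$ contributors, $u(\lambda)\ge0$. By (A), an abstainer could earn $u(\lambda+1)\ge0$. This is positive if $k\ge2$ and equals $q(r-\beta)-\alpha$ if $k=1$, which proves (i).

By (B), the conditions in (ii) say exactly that no contributor wants to abstain and that nobody wants to switch between contributing and free riding. A free rider then earns at least what she would earn by contributing, which is non-negative by (A). So she does not want to abstain either. This proves (ii) and the first claim of (iii).

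Finally, for $m\ge k$ the ratio $f(m+1)/f(m)=(m-mq)/(m-k+1)$ is at most $1$ exactly when $mq\ge k-1$, and it is below $1$ when $mq>k-1$. Since \eqref{eq:retraction} gives $\lambda\ge k$, it forces $\lambda q\ge k-1$, and $f$ strictly decreases from $\lambda+1$ on. Every $\mu\ge\lambda+2$ therefore has $f(\mu)<f(\lambda+1)\le\beta/r$ and violates \eqref{eq:retraction}.
\end{proof}

The characterization in \cite{CKM} lists \eqref{eq:retraction} together with $\lambda\ge(k-1)/q$ and the free riders' constraint $\alpha/r\le q\Pr[B_\lambda\ge k]$. By (iii), that list is equivalent to \eqref{eq:retraction} alone. The exception in (i) cannot be dropped: if $k=1$, $\beta=0$ and $qr=\alpha$, then every split into contributors and abstainers is an equilibrium.

\section{Games with universal payments}
\label{sec:universal}

Under universal payments, progress brings the reward $r$ to everyone who did not abstain, eligible or not. Each of $\lambda$ contributors then has utility
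\[
U(\lambda)=r\Pr[B_\lambda\ge k]-\alpha-q\beta.
\]
In the version without retraction, free riding is unavailable and $\beta=0$.

\begin{theorem}[cf.\ {\cite[Section 4]{CKM}}]\label{thm:universal}
Consider a game with universal payments, with $q\in(0,1)$ and $\alpha+\beta>0$.
\begin{itemize}
\item Without retraction, the all-out profile is an equilibrium if and only if $k>1$ or $q\le\alpha/r$. The all-in profile is one if and only if $\Pr[B_n\ge k]\ge\alpha/r$. There are no other pure equilibria.
\item With retraction, Theorem~\ref{thm:retraction} holds with $U$ in place of $u$, and with no exception in (i).
\end{itemize}
\end{theorem}

\begin{proof}
Observation (A) now holds with strict inequality for every $k\ge1$. Indeed, a newcomer earns what the incumbents earn, and she adds progress on the draw consisting of herself and $k-1$ incumbents. This excludes equilibria with both contributors and abstainers, and the two conditions in the first item are just $U(1)\le0$ and $U(n)\ge0$. Observation (B) is unchanged, so the proofs of (ii) and (iii) apply word for word.
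\end{proof}

For $q\in\{0,1\}$, the game without retraction has the same utilities as the basic game, so Theorem~\ref{thm:sym} applies to it.

\section{Conclusions and future research}

The threshold theorem comes down to the two comparisons in \eqref{eq:twin}, and neither requires a calculation. Two directions lie beyond this argument.
\begin{enumerate}
\item If progress has an inherent value $v>0$, an extra contributor also improves the utility of abstaining. Then \eqref{eq:twin} no longer decides whether an abstainer joins, and we have not simplified the results of \cite{CKM} and \cite{Zhang} for that setting.
\item Remark~\ref{rem:correlated} treats correlated lotteries only for identical players. It would be useful to know which weighted committee lotteries preserve the threshold structure.
\end{enumerate}

\end{document}
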